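# Strategic Experimentation with Briefly Private Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how long payoffs must stay private for strategic experimentation to be efficient. There are $N$ players with identical discrete-time bandit problems and observable actions. A good risky arm yields a fully revealing success with probability $\pi$ per period, and no result can be kept private for more than $L$ periods. As periods shrink, the best equilibrium payoff over all disclosure regimes approaches the payoff from experimenting down to the efficient cut-off of a team of size $1+(N-1)\pi^{1/L}$. Whenever experimentation is socially valuable, the first best can thus be approached if and only if $L/\ln(1/\pi)\to\infty$. The bound holds for all Nash equilibria under arbitrary communication. It is approached by withholding the result of a single experiment, when players can certify successes early and failures leak at a suitable rate. With certification but no leaks, the condition for efficiency is the same.

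*JEL classification:* C73, D83.

*Keywords:* Strategic Experimentation, Two-Armed Bandit, Disclosure Deadline, Information Externality, Reputation.

## 1 Introduction

Experimental results are often confidential for a limited time. Consider several laboratories trying out the same new method. Each sees who else is using it, and each must publish its findings by some deadline, though it may do so earlier. Confidentiality delays the spread of useful knowledge, but it also affects how much knowledge is produced. How long a confidentiality period does the group need?

Heidhues, Rady and Strack (2012, 2015) study the two extreme cases in a discrete-time bandit game with fully revealing successes. With public payoffs, nobody experiments below the single-agent cut-off, because nothing can reward the last experiment. With permanently private payoffs and cheap talk, the optimal symmetric profile can be sustained for sufficiently optimistic priors. Their equilibria withhold the results of the entire experimentation phase until it ends.

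We let results stay private for at most $L$ periods and determine the best equilibrium payoff when periods are short. If $\pi$ is the success probability of a good arm, a player can be made to internalize the fraction $\pi^{1/L}$ of his effect on the others, and no more. That is, the best outcome over all disclosure regimes has the $N$ players experiment at full speed down to the cut-off that would be efficient for

$$1+(N-1)\,\pi^{1/L}$$

players. With period length $\Delta$, the whole transition from the public-payoff outcome to the first best occurs at deadlines of order $\ln(1/\Delta)$ periods. Experimentation itself lasts for order $1/\Delta$ periods, so the necessary confidentiality vanishes in calendar time.

To see where the formula comes from, take a belief between the efficient and single-agent cut-offs. Let $d$ be a player's net cost of one experiment, and $b>d$ his benefit from watching all the others experiment once. He will experiment if this buys another round with probability at least $d/b$. The difficulty lies in the final rounds. Suppose that one earlier result is pending, and that everyone continues while it is. If it is a failure, it stays pending with probability $d/b$ per round. If it is a success, it stays pending until the deadline. The odds of a hidden success start at order $\pi$ and grow by the factor $b/d$ per round. If $\pi(b/d)^L$ is large, the players who have not seen the result end up so optimistic that they need no reward. The critical belief therefore satisfies $d/b=\pi^{1/L}$.

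We prove that no regime does better, even if it employs a mediator who sees all results and sends private signals. Our constructions require that players can certify a success before the deadline. To attain the formula, we also let failures leak at a constant rate. Without leaks, the owner of the pending result must randomize himself. We then obtain a smaller fraction, which is at least $\pi^{2/L}$ for two players, and the same condition for efficiency for every $N$.

The model belongs to the literature initiated by Bolton and Harris (1999) and Keller, Rady and Cripps (2005). Hörner, Klein and Rady (2022) characterize the best equilibrium payoff with public payoffs and short periods. Their result for conclusive news is our case $L=0$. At the other extreme, Renault, Solan and Vieille (2025) study two alternating players with permanently private payoffs and no communication. They show that pure equilibria satisfying a belief refinement involve roughly the efficient amount of experimentation or more, because a player can encourage his opponent by concealing a lack of success. Dong (2018) finds a related encouragement effect with a privately informed player and public outcomes. Our equilibria use this effect. What we add is the length of time for which concealment is needed, and the exact value of each deadline.

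Delayed disclosure as a remedy for free-riding appears in Bimpikis and Drakopoulos (2014). Gordon, Marlats and Ménager (2021) study effort cycles caused by observation lags in teams. Motivating agents through the possibility of withheld good news is central to Kremer, Mansour and Perry (2014), Che and Hörner (2018), and Ely and Szydlowski (2020). The geometric growth of a small doubt, and hence the logarithmic horizon, is the mechanism of Kreps and Wilson (1982). Neyman (1999) shows that very small departures from common knowledge of the horizon can sustain cooperation. In our setting the doubt is produced by an experiment and expires with the deadline. Every further experiment creates a new one, and the upper bound has to account for all of them.

Section 2 describes the model and Section 3 the planner's benchmark. Section 4 bounds experimentation and constructs equilibria. Section 5 derives the limit formula, and Section 6 concludes.

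## 2 The Model

In each period $t=0,1,\ldots$, each of $N\ge2$ players chooses a safe arm ($k_{i,t}=0$) or a risky arm ($k_{i,t}=1$). Choices are simultaneous and publicly observed. The safe arm pays zero. The risky arm has expected payoff $E_1>0$ in the good state and $E_0<0$ in the bad state. The state is common to all players and is good with prior probability $p\in(0,1)$.

The *result* of using the risky arm is a success or a failure, and its user sees it immediately. Given the state, results are independent. A success has probability $\pi$ in the good state and zero in the bad state. Players have perfect recall and discount factor $\delta$, and payoffs are expressed in per-period units. We set

$$\delta=e^{-r\Delta},\qquad \pi=1-e^{-\lambda\Delta},\qquad q=1-\pi,$$

and hold $N,r,\lambda,E_0,E_1$ fixed as $\Delta\to0$.

A *disclosure regime* specifies a communication stage before each period's actions. Players may send messages, including verifiable ones, and receive public or private signals. The distribution of signals may depend on all past actions, results, messages and signals, but not otherwise on the state. The regime has *deadline* $L\in\{0,1,\ldots,\infty\}$ if, whatever the players do, everyone is told the results of period $s$ before acting in period $s+L+1$. Public payoffs correspond to $L=0$.

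Our constructions use the *voluntary regime with parameter* $\gamma\in(0,1]$. Here each period $t$ opens as follows.

1. The players observe a uniform public random draw.
2. Each failure that is not yet public leaks, independently, with probability $1-\gamma$.
3. Each player may publish verifiable evidence of any of his past successes.
4. The results of period $t-L-1$ become public.

For $\gamma=1$ there are no leaks, and each player simply has the right to keep his results confidential for $L$ periods.

Our upper bounds concern Nash equilibria. The equilibria we construct are perfect Bayesian, with beliefs that are pessimistic in the sense of Heidhues, Rady and Strack (2012, Definition 1): a player who deviates to the safe arm is believed to have had only failures.

Let $K_t=\sum_i k_{i,t}$ and $n_t=\sum_{s<t}K_s$. Define

$$x_0=\frac{pE_1}{(1-p)|E_0|},\qquad x_t=x_0q^{n_t},\qquad \mu=\frac{\delta\pi}{1-\delta},\qquad g(K)=\frac{1-q^K}{\pi}.$$

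The publicly known number $x_t$ represents the payoff-weighted odds of the good state if all results so far were failures. Note that $\mu<\lambda/r$ and $g(K)\le K$, with equality in the limit $\Delta\to0$.

Write $\mathbb E^G$ and $\mathbb E^B$ for expectations in the good and bad states. Player $i$'s payoff is $(1-\delta)(1-p)|E_0|\,U_i$, where

$$U_i=x_0\,\mathbb E^G\sum_t\delta^tk_{i,t}-\mathbb E^B\sum_t\delta^tk_{i,t}.$$

## 3 The Planner's Problem

Payoffs can be bounded by looking only at play in the bad state. Let $S\le\infty$ be the period of the first success. Let $\mathcal F_t$ describe the entire history up to and including the actions of period $t$, but not their results.

**Lemma 1.** *Fix any regime, any strategy profile and any $(\mathcal F_t)$-stopping time $\tau$. The part of $U_i$ earned in periods $t\ge\tau$ on the event $\{S\ge\tau\}$ is at most*

$$\mathbb E^B\sum_{t\ge\tau}\delta^tu_{i,t},\qquad\text{where}\quad u_{i,t}=k_{i,t}(x_t-1)+\mu x_tg(K_t).$$

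*Equality holds if player $i$ uses the risky arm in every period after $S$.*

*Proof.* A history without successes is $q^{n_t}$ times as likely in the good state as in the bad one. Hence, for bounded $\mathcal F_t$-measurable $Z$,

$$x_0\mathbb E^G[Z;S\ge t]=\mathbb E^B[Zx_t],\qquad x_0\mathbb E^G[Z;S=t]=\mathbb E^B[Z(x_t-x_{t+1})].\tag{1}$$

By the first identity, periods $t\le S$ contribute the terms $\delta^tk_{i,t}(x_t-1)$. If $S=t$, later periods contribute at most $\delta^{t+1}/(1-\delta)$. Since $x_t-x_{t+1}=\pi x_tg(K_t)$, the second identity gives the remaining terms. □

Summing over players,

$$\sum_iu_{i,t}\le K_t\big((1+N\mu)x_t-1\big).\tag{2}$$

For $\alpha\in[0,1]$, define

$$z_\alpha=\frac{r}{r+[1+(N-1)\alpha]\lambda},\qquad p_\alpha=\frac{r|E_0|}{r(E_1+|E_0|)+[1+(N-1)\alpha]\lambda E_1}.$$

These express the same cut-off, first as weighted odds and then as a belief. It is the efficient cut-off of Keller, Rady and Cripps (2005) for a team of size $1+(N-1)\alpha$. Thus $p_0$ is the single-agent cut-off and $p_1$ is the planner's.

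If all $N$ players experiment in continuous time until the belief reaches $p_\alpha$, each receives

$$v_\alpha(p)=(1-p)|E_0|\,W(x_0,z_\alpha),$$

where $W(x,z)=0$ for $x\le z$ and

$$W(x,z)=x-1+(1-z)(z/x)^{r/(N\lambda)}\qquad\text{for }x\ge z.$$

The function $W$ is continuous. Differentiation shows that it is strictly decreasing in $z$ on $[z_1,x]$.

We measure experimentation below a level $z$ by

$$M(z)=\mathbb E^B\sum_t\delta^tK_t\mathbf 1_{\{x_t\le z\}}.$$

**Lemma 2.** *Fix $z\in[z_1,1)$. For every regime and strategy profile,*

$$\frac{1-\delta}{N}\sum_iU_i\le W(x_0,z)+(1-\delta)\mu M(z)+o(1),$$

*and for $z=z_1$ the term involving $M(z)$ can be dropped. Along the path on which all players use the risky arm,*

$$(1-\delta)\sum_{t:\,x_t>z}\delta^tu_{i,t}=W(x_0,z)+o(1).$$

*The errors vanish as $\Delta\to0$, uniformly over regimes, profiles, and $x_0$ in compact subsets of $(0,\infty)$.*

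*Proof.* See Appendix. □

In particular, the planner's value converges to $v_1(p)$.

## 4 Strategic Experimentation

### 4.1 Short Deadlines

Below the single-agent cut-off, a player experiments either to encourage later experiments or because he suspects a hidden success. The first motive requires expected experimentation to decline slowly. The second matters only if it has declined sharply over the preceding $L$ periods. When $L$ is small, these requirements cannot be reconciled.

For finite $L$, let

$$b_L(x)=\delta^L(N-1)\mu x,\qquad d_L(x)=1-(1+N\mu)x+b_L(x).$$

**Proposition 1.** *Let $L<\infty$ and $z,\gamma\in(0,1)$, and suppose that*

$$\kappa=d_L(z)-\gamma\, b_L(z)-NL\pi\gamma^{-L}>0.$$

*Then, in every Nash equilibrium of every regime with deadline $L$,*

$$M(z)\le\frac{NL\gamma^{-L}\,(q^{-NL}-q^N)}{\kappa}.$$

*If also $x_0\le z$, nobody ever experiments.*

*Proof.* Say that period $t$ *counts* if $x_t\le z$ and $K_t\ge1$. Let $\tau_0,\tau_1,\ldots$ be the successive periods that count, with the value $\infty$ once there are no more. Terms evaluated at $\infty$ are zero. Set

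$$m_j=\mathbb E^B[\delta^{\tau_j}K_{\tau_j}],\qquad M_j=\sum_{h\ge j}m_h.$$

Then $M_0=M(z)<\infty$ and $x_{\tau_j}\le zq^j$.

First, we define a deviation. Fix $j$ and write $\tau=\tau_j$. Player $i$ follows his equilibrium strategy until either $j+1$ periods have counted, or exactly $j$ have counted, $x_t\le z$, and his strategy selects the risky arm. From that moment on, he uses the risky arm in period $t$ if and only if $S\le t-L-1$. The deadline makes this feasible.

Couple the deviation with equilibrium play, and evaluate $\tau$ and $S$ along the latter. The two plays agree until the actions of period $\tau$, and the other players' actions in that period also agree.

Second, consider the event $\{S\ge\tau\}$. The deviator bears no cost from $\tau$ on. If another player succeeds in period $\tau$, he uses the risky arm from $\tau+L+1$ on. By (1), he earns at least

$$\mathbb E^B\big[\delta^{\tau+L}\mu x_\tau\, g(K_\tau-k_{i,\tau})\big].$$

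Lemma 1 bounds his equilibrium earnings on this event. Writing $K=K_\tau$ and $x=x_\tau$, and using $g(K)-g(K-1)\le1$ and $\sum_i g(K-k_{i,\tau})\le(N-1)K$, we obtain

$$\sum_i\big[u_{i,\tau}-\delta^L\mu x\,g(K-k_{i,\tau})\big]\le K\big[x-1+\mu x+(1-\delta^L)(N-1)\mu x\big]=-Kd_L(x).$$

The function $d_L$ is decreasing. Applying (2) to later periods, we find that for any $\xi\in[zq^j,z]$, the sum of the players' losses from their respective deviations on this event is at most

$$-d_L(\xi)m_j+\big(b_L(\xi)-d_L(\xi)\big)M_{j+1}=b_L(\xi)M_{j+1}-d_L(\xi)M_j.$$

Third, consider $\{S<\tau\}$. The deviator loses nothing if $S<\tau-L$, and at most $L$ periods of the good arm otherwise. His loss is therefore at most

$$L\,x_0\mathbb E^G[\delta^\tau;\ \tau-L\le S<\tau].$$

We split this expectation into two parts.

If $x_S\le z$, then $S=\tau_h$ for some $h\ge j'=\max\{j-L,0\}$. By (1), $x_0\mathbb E^G[\delta^{\tau_h};S=\tau_h]\le\pi q^hm_h$. As $\delta^\tau\le\delta^S$, this part contributes at most $L\pi q^{j'}M_{j'}$ to the loss.

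If $x_S>z$, then $\tau_0,\ldots,\tau_j$ all lie in $(S,S+L]$, so $j<L$. Moreover, $x_S\le q^{-NL}x_\tau\le zq^{-NL}$. By (1) and telescoping, this part contributes at most

$$L\,\mathbb E^B\sum_s(x_s-x_{s+1})\mathbf 1_{\{z<x_s\le zq^{-NL}\}}\le LH,$$

where $H=q^{-NL}-q^N$ if $x_0>z$, and $H=0$ otherwise.

No deviation is profitable, so the losses have a non-negative sum. For all $j$ and $\xi\in[zq^j,z]$, this gives

$$d_L(\xi)M_j\le b_L(\xi)M_{j+1}+NL\big(\pi q^{j'}M_{j'}+H\mathbf 1_{\{j<L\}}\big).\tag{3}$$

Fourth, let $A=\sup_j\gamma^{-j}M_j$. Take $\xi=zq^j$ in (3). As $j\to\infty$, we have $d_L(\xi)\to1$ and $b_L(\xi)\to0$, while $M_{j+1}\le M_j$. Hence

$$M_j\le 2NL\pi q^{j-L}M_{j-L}$$

for large $j$. The sequence $M_j$ thus decays faster than any geometric sequence, and $A<\infty$.

Now take $\xi=z$ in (3), multiply by $\gamma^{-j}$, and take the supremum over $j$:

$$d_L(z)A\le\gamma\, b_L(z)A+NL\pi\gamma^{-L}A+NL\gamma^{-L}H.$$

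Since $M(z)\le A$, both claims follow. □

For $L=0$ and small $\gamma$, this reduces to the result of Heidhues, Rady and Strack that nobody experiments below the discrete-time single-agent cut-off $x=1/(1+\mu)$.

### 4.2 A Single Secret

Throughout this subsection, $\Delta\to0$ and $L$ varies so that $\pi^{1/L}\to\rho>0$, with $\pi^{1/\infty}=1$. We say that a regime *sustains* $\alpha\in(0,1)$ if the following holds for every prior $p>p_\alpha$. For all small $\Delta$, there is a perfect Bayesian equilibrium in which everyone uses the risky arm until $x_t\le z_\alpha$ and each player receives at least $v_\alpha(p)-o(1)$.

Any subgame perfect equilibrium with public payoffs can be reproduced in a voluntary regime. The players publish successes at once and regard all other results as failures. Publication is optimal because a player who knows that the state is good is indifferent to what others learn. This is the argument of Heidhues, Rady and Strack (2012, Proposition 4).

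From any belief, there is such an equilibrium with no experiments at $x<1/(1+\mu)$. In that region the safe arm is a best reply to everyone else using it. The finitely many remaining values of $x_t$ form a discounted stochastic game with stage payoffs $u_{i,t}$, and finite discounted stochastic games have stationary equilibria (Fink 1964). We call the resulting equilibrium the *default*. It has no experiments at $x\le z_0$, since $z_0<1/(1+\mu)$.

Fix $\alpha\in(0,1)$ and $x_0>z_\alpha$, and write

$$z=z_\alpha,\qquad w=\lambda z/r,\qquad d=1-z-w=\alpha(N-1)w.$$

In the limit, $w$ is the value of watching one experiment at the cut-off, and $d$ is the net cost of performing one. Let $T$ be the first period with $x_0q^{NT}\le z$. Both of our constructions have the following form.

- A player who knows of a success uses the risky arm forever. We call any other player *uninformed*.
- In the *main phase*, $t<T$, everyone uses the risky arm. A deviation triggers the default, with the deviator in its lowest-paid role.
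- Player 1's result in period $T-1$ is the *secret*. Absent deviations, a *reward phase* follows, with rounds $j=1,\ldots,\ell$ in periods $T-1+j$, where $\ell\le L$.
- The reward phase ends when a success or the secret becomes public, when player 1 uses the safe arm, when another player deviates, or after round $\ell$. The second construction also allows the public draw to end it. Play then switches to the default, which here has all uninformed players use the safe arm.
- Every success is published at the first opportunity, except that player 1 withholds the secret until the reward phase ends.

Uninformed players regard every non-public result as a failure, with one exception: during the reward phase, players $2,\ldots,N$ assess the secret by Bayes' rule. Informed players behave optimally under these rules. It remains to check one-shot deviations by uninformed players.

Within the reward phase we index variables by rounds. An uninformed player distinguishes three events: the state is bad; it is good and there has been no success; it is good and the secret is the only success. Give them the payoff-weighted odds $1:x:y$. For player 1, $y=0$.

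Define the player's *rent* as his continuation payoff under these weights, in the units of $U_i$, minus $y/(1-\delta)$. The subtracted term is what he would get if the phase ended at once and the secret came out. By the calculation in Lemma 1, his rent from action $k$ is $f(k)+G$, where

$$f(k)=k(x-1)-(1-k)y+\mu x\,\mathbb E\,g(K'+k).$$

Here $K'$ is the number of opponents who use the risky arm, and $G$ is $\delta$ times his expected rent in the next round, counted as zero if the phase has ended. Both expectations are taken as in the bad state. The term $-(1-k)y$ is the period of the good arm that he forgoes if he plays safe while the secret is a success.

Let $c(x)=1-x-\mu xq^{N-1}$. Then $c(x)\le1$, and $c(x)\to d$ as $x\to z$ and $\Delta\to0$. Since $(1+\mu)x<1$ in the reward phase,

$$y-c(x)\le f(1)-f(0)\le y.$$

A deviation ends the phase. With $G$ referring to the prescribed action, it follows that

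$$\begin{aligned}&\text{a prescribed risky action is optimal if } G+y\ge c(x),\\&\text{a prescribed safe action is optimal if } G\ge y.\end{aligned}\tag{4}$$

Moreover, a player for whom the risky action is optimal has a rent of at least $f(0)$.

Let $G_0$ denote a player's discounted expected rent from round 1, evaluated in period $T-1$. A reward worth slightly more than the cost of one experiment supports the entire main phase.

**Lemma 3.** *Suppose that, for small $\Delta$, the reward phase has $\ell\le L$ and is sequentially rational, and that $\liminf G_0>d$ for each player. Then the regime sustains $\alpha$.*

*Proof.* See Appendix. □

We first let leaks make the secret increasingly likely to be a success.

**Proposition 2.** *If $0<\alpha<\gamma<\rho$, the voluntary regime with parameter $\gamma$ sustains $\alpha$.*

*Proof.* Let $\ell$ be the smallest integer with $\pi\gamma^{-(\ell-1)}\ge4/z$. Then $\ell=\ln\pi/\ln\gamma+O(1)$, so $\ell/L\to\ln\rho/\ln\gamma<1$. Since $\ell\pi\to0$, we have $x_j\to z$ uniformly over rounds.

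Prescribe the risky arm to everyone in every round, except that an uninformed player 1 uses the safe arm in round $\ell$. This exception is optimal by (4), since he has $G=y=0$ there.

A failed secret is still pending in round $j$ with probability $\gamma^j$. For players $2,\ldots,N$, Bayes' rule therefore gives

$$y_j=(\pi/q)\,\gamma^{-j}x_j.$$

For small $\Delta$, this is at least $2$ in rounds $\ell-1$ and $\ell$. These players have $G_\ell=0$. They also have $G_{\ell-1}\ge-1$, because their rent in round $\ell$ is $f(1)\ge-1$. So (4) holds for them in the last two rounds.

The remaining cases are player 1 in rounds $j\le\ell-1$ and the others in rounds $j\le\ell-2$. In each case, all $N-1$ opponents use the risky arm in round $j+1$. By backward induction, the player's rent there is at least $f(0)$. Since $\gamma y_{j+1}\le y_j$,

$$G_j+y_j\ge\delta\gamma\big(\mu x_{j+1}g(N-1)-y_{j+1}\big)+y_j\ge\gamma(N-1)w-o(1).$$

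As $\gamma>\alpha$, this exceeds $c(x_j)=d+o(1)$ for small $\Delta$, uniformly in $j$.

Finally, $y_1\to0$, so the same bound gives $\liminf G_0\ge\gamma(N-1)w>d$. Lemma 3 applies. □

Without leaks, player 1 can produce the same inference by quitting at random when his secret is a failure. He must then be indifferent, which limits how much the others can experiment. For $\sigma\in(0,1]$, define

$$F(\alpha,\sigma)=\sigma\big[\sigma+\alpha(N-2)+\alpha(1-\alpha)(N-1)\big]-\alpha(N-1).$$

This is a strictly concave quadratic in $\alpha$, with

$$F(0,\sigma)>0,\qquad F\Big(\frac{\sigma^2}{N-1},\sigma\Big)\ge0,\qquad F(\sigma,\sigma)=-(N-1)\sigma(1-\sigma)^2.$$

Its unique positive root $\varphi(\sigma)$ therefore satisfies

$$\frac{\sigma^2}{N-1}\le\varphi(\sigma)\le\sigma,\qquad\varphi(1)=1.\tag{5}$$

Set $\varphi(0)=0$.

**Proposition 3.** *If $0<\alpha<\varphi(\rho)$, the voluntary regime without leaks sustains $\alpha$.*

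*Proof.* First, we choose constants independent of $\Delta$. Take $\sigma\in(0,\rho)$ with $F(\alpha,\sigma)>0$, so that $\alpha<\sigma$ by (5). Then take $\varepsilon\in(0,1)$ and $\bar\sigma\in(\sigma,1)$ such that

$$2\varepsilon<\min\{wF(\alpha,\sigma),\ \sigma d\},\qquad(1-\bar\sigma^2)\,d<(1-\alpha)\varepsilon z.\tag{6}$$

Set $a_1=\pi/q$. Call round $j$ *early* if $a_j<\varepsilon$ and *late* otherwise. Let $\sigma_j=\sigma$ in early rounds and $\sigma_j=\bar\sigma$ in late rounds, and put $a_{j+1}=a_j/\sigma_j$. Let $\ell-1$ be the first index with $a_j\ge4/z$, and reset $\sigma_\ell=0$.

The number of late rounds is bounded, so $\ell=\ln\pi/\ln\sigma+O(1)$. As before, $\ell\le L$ for small $\Delta$, and $x_j\to z$ uniformly. The numbers $a_1,\ldots,a_\ell$ are uniformly bounded. All error terms below are uniform over rounds and histories.

Second, we specify the reward phase. An uninformed player 1 uses the risky arm in round $j$ with probability $\sigma_j$. The others all use the risky arm if the round is *joint*, and the safe arm if it is *solo*. Round 1 is joint. If the phase survives round $j<\ell$, the public draw makes round $j+1$ joint with probability

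$$\alpha_{j+1}=\frac{1-x_j-\mu x_jq^{K'_j}}{\delta\mu x_{j+1}g(N-1)},\tag{7}$$

where $K'_j=N-1$ if round $j$ was joint and $K'_j=0$ if it was solo. With the remaining probability, round $j+1$ is solo if round $j$ was early, and the phase ends if round $j$ was late.

Since $\alpha_{j+1}\to d/((N-1)w)=\alpha$, these are probabilities for small $\Delta$. Bayes' rule gives $y_j=a_jx_j$ for players $2,\ldots,N$.

Third, we check an uninformed player 1. In round $\ell$ the safe arm is optimal, and his rent is $f(0)$. Suppose his rent in round $j+1$ is $f(0)$, which equals $\mu x_{j+1}g(N-1)$ in a joint round and zero in a solo round. By (7), the risky action in round $j$ then yields

$$G=1-x_j-\mu x_jq^{K'_j}=f(0)-f(1).$$

He is therefore indifferent in round $j$, and his rent is again $f(0)$.

Fourth, we check the other players. We show by backward induction that, in every round,

$$G_j+y_j\ge c(x_j).\tag{8}$$

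By (4), this makes obedience optimal in a joint round. In a solo round, $y_j<\varepsilon/\sigma$, so (6) gives $2y_j<c(x_j)$ for small $\Delta$. Then (8) implies $G_j\ge y_j$, and obedience is again optimal.

In rounds $\ell-1$ and $\ell$ we have $y_j\ge2$ for small $\Delta$. Round $\ell$ is joint if it is reached, so $G_\ell=0$ and $G_{\ell-1}\ge-1$. Thus (8) holds in both rounds.

Now let $j\le\ell-2$ and assume (8) for round $j+1$. If that round is joint, the player's rent there is at least

$$f(0)=(N-2+\sigma_{j+1})w-y_{j+1}+o(1).$$

If it is solo, his rent is

$$f(0)+G_{j+1}\ge\sigma_{j+1}w+d-2y_{j+1}-o(1).$$

Note also that $\sigma_jy_{j+1}\le y_j$.

If round $j$ is late, then $\sigma_j=\sigma_{j+1}=\bar\sigma$, and

$$\begin{aligned}G_j+y_j&\ge\bar\sigma\alpha(N-2+\bar\sigma)w+(1-\alpha)y_j-o(1)\\&\ge\bar\sigma^2d+(1-\alpha)\varepsilon z-o(1).\end{aligned}$$

If round $j$ is early, then $\sigma_{j+1}\ge\sigma$ and $y_j<\varepsilon$, and

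$$\begin{aligned}G_j&\ge\sigma\big[\alpha(N-2)w+\sigma w+(1-\alpha)d\big]-2\varepsilon-o(1)\\&=d+wF(\alpha,\sigma)-2\varepsilon-o(1).\end{aligned}$$

By (6), both bounds exceed $d$ by a fixed margin for small $\Delta$, which proves (8). The errors do not accumulate, because each step uses only the exact inequality (8) from the following round.

Finally, round 1 is joint and $y_1\to0$. Every player therefore has

$$\liminf G_0\ge(N-2+\sigma)w\ge\sigma(N-1)w>d,$$

and Lemma 3 applies. □

## 5 A Continuous-Time Limit

Given $\Delta$ and $L$, let $V(p)$ be the supremum of the players' average payoff over all regimes with deadline $L$ and all their Nash equilibria. Let $V_\gamma(p)$ be the supremum over perfect Bayesian equilibria of the voluntary regime with parameter $\gamma$, and let $\hat V(p)=\sup_\gamma V_\gamma(p)$. Clearly $V_1\le\hat V\le V$. We set $\pi^{1/0}=0$.

For the boundary case of very short deadlines we use Theorem 1 of Hörner, Klein and Rady (2022). Specialized to conclusive Poisson news, it says that with public payoffs and public randomization, the supremum of average perfect Bayesian equilibrium payoffs converges to $v_0(p)$ as $\Delta\to0$.

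**Proposition 4 (The value of a deadline).** *Fix $p\in(0,1)$. Let $\Delta\to0$, and let $L$ vary so that $\pi^{1/L}\to\rho\in[0,1]$. Then*

$$\lim V(p)=\lim\hat V(p)=v_\rho(p).$$

*In the voluntary regime without leaks,*

$$v_{\varphi(\rho)}(p)\le\liminf V_1(p)\le\limsup V_1(p)\le v_\rho(p).$$

*Proof.* We begin with the upper bound. For $\rho=1$, it follows from Lemma 2 with $z=z_1$. For $\rho<1$, choose $\rho<\gamma'<\gamma<\alpha<1$. For small $\Delta$ we have $\pi\le(\gamma')^L$, and hence

$$L\le\frac{\ln\pi}{\ln\gamma'},\qquad\gamma^{-L}\le\pi^{-\ln\gamma/\ln\gamma'}.$$

Since $\ln\gamma/\ln\gamma'<1$, it follows that $L\Delta\to0$ and $(L+1)^2\pi\gamma^{-L}\to0$.

Apply Proposition 1 with $z=z_\alpha$. We have

$$\kappa\to(\alpha-\gamma)(N-1)\lambda z_\alpha/r>0,\qquad q^{-NL}-q^N=O\big((L+1)\pi\big).$$

Thus $M(z_\alpha)\to0$, uniformly over regimes and equilibria. Lemma 2 gives $\limsup V(p)\le v_\alpha(p)$. Now let $\alpha\downarrow\rho$.

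For the lower bounds, suppose first that $\rho>0$. Proposition 2 gives $\liminf\hat V(p)\ge v_\alpha(p)$ for $0<\alpha<\rho$. Proposition 3 gives $\liminf V_1(p)\ge v_\alpha(p)$ for $0<\alpha<\varphi(\rho)$. (If $p\le p_\alpha$, then $v_\alpha(p)=0$ and the default suffices.) Continuity in $\alpha$ yields the claims.

If $\rho=0$, both lower bounds follow from the theorem of Hörner, Klein and Rady, because public-payoff equilibria can be reproduced in every voluntary regime. □

Every sequence in $[0,1]$ has a convergent subsequence, so the approximation is uniform in the deadline:

$$\sup_{L}\big|V(p)-v_{\pi^{1/L}}(p)\big|\to0\qquad\text{as }\Delta\to0.$$

**Corollary 1.** *Let $\Delta\to0$, with $L$ depending on $\Delta$. The following statements hold for each of $V$, $\hat V$ and $V_1$.*

*(i) For $p>p_1$, the best payoff converges to the first best $v_1(p)$ if and only if $L/\ln(1/\Delta)\to\infty$.*

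*(ii) For $p\ge p_0$, the best payoff converges to its public-payoff limit $v_0(p)$ if and only if $L/\ln(1/\Delta)\to0$.*

*Proof.* Since $\ln(1/\pi)\sim\ln(1/\Delta)$, the two conditions are equivalent to $\pi^{1/L}\to1$ and $\pi^{1/L}\to0$. By the monotonicity of $W$, we have $v_\alpha(p)<v_1(p)$ for $\alpha<1$ and $p>p_1$, and $v_\alpha(p)>v_0(p)$ for $\alpha>0$ and $p\ge p_0$. Apply Proposition 4 and (5) along subsequences on which $\pi^{1/L}$ converges. □

For two players, (5) gives $\varphi(\sqrt\rho)\ge\rho$. In the limit, a simple right to confidentiality for $2L$ periods is therefore worth at least as much as any regime with deadline $L$, however elaborate its mediator.

## 6 Conclusion

With conclusive successes and short periods, a disclosure deadline of $L$ periods allows each player to internalize the fraction $\pi^{1/L}$ of the information externality in the best equilibrium of the best regime. Approaching the first best requires withholding only one result, for a vanishing length of time.

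These findings concern the best equilibrium. The inefficient public-payoff equilibria survive in every voluntary regime.

Two questions remain open. First, without leaks and for $0<\rho<1$, we have only placed the best payoff between $v_{\varphi(\rho)}$ and $v_\rho$. Second, our constructions use evidence of success. Under permanent privacy, cheap talk can replace evidence, because a player who falsely claims a success learns nothing from the experiments he provokes. Under a deadline, he eventually sees their results. Proposition 1 still applies when only cheap talk is available before the deadline, but we do not know whether the condition in Corollary 1(i) is then sufficient for efficiency.

## Appendix

**Proof of Lemma 2**

Let $\psi(x)=\big((1+N\lambda/r)x-1\big)\mathbf 1_{\{x>z\}}$. As $z\ge z_1$, this function is non-negative and non-decreasing. Direct integration gives

$$W(x,z)=\int_0^\infty re^{-rs}\,\psi(xe^{-N\lambda s})\,ds.\tag{9}$$

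For $x_t\le z$, the factor $(1+N\mu)x_t-1$ in (2) is at most $N\mu$, and it is negative if $z=z_1$. Lemma 1 with $\tau=0$ therefore yields

$$\frac1N\sum_iU_i\le\frac1N\,\mathbb E^B\sum_t\delta^tK_t\psi(x_t)+\mu M(z),$$

where the last term can be dropped if $z=z_1$.

Number the uses of the risky arm chronologically as $n=0,1,\ldots$. Use $n$ occurs in a period $t$ with $n-N+1\le n_t\le Nt$. Hence, on every path,

$$\frac{1-\delta}{N}\sum_t\delta^tK_t\psi(x_t)\le\frac{1-\delta}{N}\sum_{n\ge1-N}\delta^{n/N}\psi(x_0q^n).$$

Up to an error $O(\Delta)$, the right-hand side is a Riemann sum for (9) with mesh $\Delta/N$. The integrand is bounded and monotone, so the sum converges uniformly for $x_0$ in compact sets. This proves the first claim.

If everyone uses the risky arm, then $x_t=x_0e^{-N\lambda t\Delta}$, and $u_{i,t}=\psi(x_t)+O(\Delta)$ while $x_t>z$. The second claim follows from the Riemann sum with mesh $\Delta$. □

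**Proof of Lemma 3**

Only the main phase remains to be checked. Fix an uninformed player and let $Y_t$ be his continuation payoff in period $t<T$ under the weights $1:x_t$. Then

$$Y_t=x_t-1+\mu x_tg(N)+\delta Y_{t+1},$$

where $\delta Y_T$ stands for $G_0$. A deviation yields $\mu x_tg(N-1)+\delta P_t$, where $P_t$ is the payoff of the lowest-paid role in the default at $x_tq^{N-1}$. Obedience is thus optimal if

$$\delta(Y_{t+1}-P_t)\ge c(x_t).\tag{10}$$

Suppose first that $x_t\le z_0$, which includes $t=T-1$ for small $\Delta$. Then $P_t=0$ and $c(x_t)\le c(z)=d+o(1)$. For $t=T-1$, (10) follows from $\liminf G_0>d$. For earlier $t$, backward induction shows that $Y_{t+1}$ is at least the payoff from deviating in period $t+1$. Hence

$$\delta Y_{t+1}\ge\delta\mu z\,g(N-1)\to(N-1)w>d,$$

and (10) holds for small $\Delta$, uniformly in $t$.

Now suppose that $x_t>z_0$. Since $G_0\ge0$, Lemma 2 gives

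$$(1-\delta)Y_{t+1}\ge W(x_t,z)-o(1).$$

The default has $M(z_0)=0$, and $P_t$ is at most its average payoff. So Lemma 2 also gives

$$(1-\delta)P_t\le W(x_t,z_0)+o(1).$$

Because $z_1<z<z_0$, the continuous function $W(x,z)-W(x,z_0)$ has a positive minimum on $[z_0,x_0]$. The left-hand side of (10) therefore tends to infinity uniformly, while the right-hand side is at most $1$.

The strategies thus form an equilibrium for small $\Delta$. Finally, $G_0\ge0$ and Lemma 2 give $(1-\delta)Y_0\ge W(x_0,z)-o(1)$, so each player receives at least $v_\alpha(p)-o(1)$. □
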